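# Simple Tours of a Sequence of Points – Hardness via Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We investigate shortest *simple* tours: given a sequence of points in the plane, find a shortest curve that passes through them in order and never meets itself. Polishchuk and Mitchell asked in 2005 how hard this problem is. We prove that it is strongly NP-hard, for paths and for cycles, in the Euclidean and $L_1$ metrics.

Our main results concern approximation. For every constant $\alpha\ge 2$, a polynomial-time $\alpha$-approximation algorithm for simple tours would yield a polynomial-time $O(\alpha\log^4\alpha)$-approximation algorithm for the treewidth of arbitrary graphs. Assuming the Small-Set Expansion Hypothesis, it is NP-hard even to estimate the optimal tour length within any constant factor.

Both approximation results also hold for noncrossing paths between pairs of points and for colored noncrossing Steiner forests, when the number of pairs or colors is unbounded.

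## 1 Introduction

We consider tours that visit given objects in a prescribed order without self-intersections. If self-intersections are allowed and the objects are convex, the problem is tractable: there are exact algorithms for polygons [6], and a conic program for intersections of balls and halfspaces [16]. Polishchuk and Mitchell [16] close their paper by asking about the hardness of optimal simple tours and cycles, in particular when every body is a point in the plane. For points, an $O(\sqrt K\log K)$-approximation is given in [5], where $K$ is the number of points. To our knowledge, no hardness result for this case has been published. The related problem of joining pairs of points by noncrossing paths is studied in [1, 5, 8, 12]; its NP-hardness was claimed in [1] and proved in [7]. Its generalization to colored noncrossing Steiner forests is studied in [2]. The ratios obtained in these papers for the general problems are polynomial, and we know of no earlier result excluding all constant ratios.

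We answer the question of [16] with three theorems.

1. The shortest simple tour problem for points is strongly NP-hard (Theorem 6).
2. For constant $\alpha\ge2$, a polynomial-time algorithm that outputs an $\alpha$-approximate polygonal tour gives a polynomial-time $O(\alpha\log^4\alpha)$-approximation for treewidth (Theorem 7). This implication uses no hypothesis.
3. Under the Small-Set Expansion Hypothesis [17], it is NP-hard to approximate the optimal length within any constant factor (Theorem 8).

Treewidth is known to be hard to approximate within every constant under the same hypothesis [20]. Its constant-factor hardness is also the subject of a recent preprint of Bonnet [3], which follows the NP-hardness of approximating uniform sparsest cut announced in [14]. Theorem 7 passes any such result on to simple tours under the same complexity assumption. None of our proofs depends on these two preprints.

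Planar separators [13] are a classical source of lower bounds for drawings, including VLSI layouts [11] and drawings at fixed vertex locations [15]. Routing all curves along one common arc is the usual source of upper bounds [5, 12]. A hardness proof has to make these two bounds meet, although the points must be placed without knowing the good solution. We do this in two steps. Section 3 represents each vertex of a graph by a block of points that is much more expensive to pass through than to go around, so that the positions of the blocks become irrelevant. Section 4 builds a graph for which a single small separator of the input produces a cheap drawing of the whole graph.

## 2 Problem Formulation

The input is a sequence $p_1,\dots,p_K$ of distinct rational points. A *simple tour* is a simple polygonal arc from $p_1$ to $p_K$ that visits the points in order; it may bend anywhere. A *simple cycle* is a simple closed polygonal curve that visits them in this cyclic order. We write OPT for the infimum of the lengths. An $\alpha$-approximation algorithm outputs the rational vertices of a solution of length at most $\alpha\cdot\mathrm{OPT}$.

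All arguments apply to tours and to cycles, in either the $L_1$ or the $L_2$ norm. Every simple cycle contains a simple tour, so we prove lower bounds only for tours. The length of a curve $\Gamma$ is $|\Gamma|$, and PL means continuous and piecewise linear.

### 2.1 Points on an Arc

We first record a version of the routing idea of [5, 12]. Suppose that all the points lie on a simple polygonal arc $\Gamma$, and let $d_\Gamma$ denote distance along $\Gamma$. Take a PL homeomorphism $H$ of the plane that maps a segment of the $x$-axis onto $\Gamma$, and write $p_i=H(x_i,0)$.

The polygonal path through $(x_1,1),\dots,(x_K,K)$ is $y$-monotone, hence simple. Choose $x_0$ slightly smaller than all the $x_i$. Adding the vertices $(x_0,K+1)$ and $(x_0,0)$ closes the path into a simple polygon. Let $g$ be a PL function with $g(x_i)=i$ for $1\le i\le K$. For $\lambda>0$, the homeomorphism
$$(x,y)\mapsto H\big(x,\lambda(y-g(x))\big)$$
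sends $(x_i,i)$ to $p_i$, and so produces a simple tour and a simple cycle.

The derivatives of $H$ are bounded on the region in question. Moreover, $\partial H/\partial x$ is locally constant at all but finitely many of its points on the axis. By dominated convergence, as $\lambda\to0$ the length of the $i$-th link tends to $d_\Gamma(p_i,p_{i+1})$. The closing part has limiting length at most $2|\Gamma|$, plus an amount that we can make arbitrarily small by the choice of $x_0$.

**Lemma 1** *If $p_1,\dots,p_K$ lie on a simple polygonal arc $\Gamma$, then $\mathrm{OPT}\le\sum_{i<K} d_\Gamma(p_i,p_{i+1})+2|\Gamma|$.*

### 2.2 Stacked Curves

Let $f_1\le\dots\le f_r$ be PL functions on a closed interval. Let $Z_1,\dots,Z_r$ be disjoint finite sets, with $Z_j$ on the graph of $f_j$ and all abscissae distinct. Choose a PL function $g$ that equals $j$ at the abscissae of $Z_j$, and put $f_j'=f_j+\lambda(j-g)$ for a small $\lambda>0$. Then $f'_1<\dots<f'_r$, and $Z_j$ lies on the graph of $f'_j$. Join consecutive graphs by vertical segments, alternately at the right and left ends of the interval.

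**Lemma 2** *The functions $f_j$ can be perturbed, arbitrarily little in value and in total variation, so that their graphs are disjoint and still contain the sets $Z_j$. Together with vertical segments at the ends, the perturbed graphs form one simple polygonal arc.*

## 3 From Graphs to Tours

Let $F$ be a simple graph on the vertices $1,\dots,n$, with at least one edge. A *layout* of $F$ consists of a linear order of its vertices and a linear order of its edges. A vertex is *alive* at an edge $e$ if it has incident edges $e',e''$ with $e'\le e\le e''$. Let $c(e)$ be the number of vertices that are alive at $e$ and lie between the ends of $e$, the ends included. Define
$$\operatorname{lay}(F)=\min_{\text{layouts}}\ \sum_e c(e).$$
One may picture vertices as vertical segments and edges as horizontal segments; the sum counts their intersections.

### 3.1 The Instance

Set
$$k=400n^3,\qquad M=k^2,\qquad r=M^2|E(F)|,\qquad T=8nr^2,\qquad U=TM^3.$$
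The *block* of a vertex $v$ consists of the $M$ *sites*
$$(3vk+i+j/k,\ j),\qquad 0\le i,j<k.$$
The *pad* of a site is the horizontal segment of length $1/(2k)$ extending to its right. Distinct sites are at $L_\infty$ distance at least 1, and their pads have disjoint $x$-ranges. The pads of block $v$ lie in $[3vk,3vk+k]\times[0,k]$.

For each edge $uv$, each site $a$ of block $u$, and each site $b$ of block $v$, we create a *pair* $(a,b)$. There are $r$ pairs. Each pair receives its own points $a_1,\dots,a_T$ on the pad of $a$ and $b_1,\dots,b_T$ on the pad of $b$. All points are distinct, and those on one pad are equally spaced. The input sequence lists the pairs in any order, each as
$$a_1,b_1,a_2,b_2,\dots,a_T,b_T.$$
The construction takes time polynomial in $n$.

### 3.2 Tours from Layouts

Fix an optimal layout, and let $\sigma(v)$ be the position of $v$ in its vertex order. Temporarily translate each block $v$ horizontally to the place of block $\sigma(v)$.

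For every edge $e$ we define a PL function $f_e$ on $[3k,3nk+k]$. Over the interval $[3\sigma(v)k,3\sigma(v)k+k]$ it is defined as follows.

- If $v$ is alive at $e$, the graph of $f_e$ runs through all pads of the block from left to right. It is linear between pads and constant after the last one. Its vertical variation is at most $2M$.
- If $v$ has incident edges and all of them precede $e$, then $f_e=k$.
- Otherwise $f_e=0$.

Between these intervals $f_e$ is linear. Then $e\le e'$ implies $f_e\le f_{e'}$.

Give every pair of the edge $e$ its own copy of $f_e$. Both ends of $e$ are alive at $e$, so the graph of this copy contains the points of the pair. Lemma 2 turns the $r$ graphs into one simple arc.

We now move the blocks back. Let $I_j=[3jk-k/2,\ 3jk+3k/2]$ for $0\le j\le n$. Choose PL functions $g_1,g_2,g_3$ such that, for every vertex $v$,
$$g_1=3vk\ \text{ on } I_{\sigma(v)},\qquad g_2=3(v-\sigma(v))k\ \text{ on } I_v,\qquad g_3=-3vk\ \text{ on } I_v.$$
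Make them linear in the gaps and constant beyond the extreme intervals. The gaps have length $k$, so the absolute slopes are at most $3n$, $6n$ and $3$. Apply successively the shears
$$(x,y)\mapsto(x,y+g_1(x)),\qquad (x,y)\mapsto(x+g_2(y),y),\qquad (x,y)\mapsto(x,y+g_3(x)).$$
Their composition is a PL homeomorphism with Lipschitz constant at most $4(1+3n)(1+6n)\le112n^2$. It maps $I_{\sigma(v)}\times I_0$ onto $I_v\times I_0$ by a translation. The image $\Gamma$ of our arc is therefore a simple arc through all the input points.

Consider a pair of the edge $e$. The parts of its graph over the blocks are only translated. Before the shears and the perturbation, the remaining parts have total length at most $3nk$. Up to an arbitrarily small error, the distance along $\Gamma$ between two points of this pair is thus at most
$$2M\,c(e)+nk+112n^2\cdot3nk\ <\ 2M\,c(e)+M\ \le\ 3M\,c(e).$$
In the same way, the image of each whole graph has length at most $3Mn$. The vertical joints have total length at most $3k$, so $|\Gamma|\le4Mnr$.

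Each pair has fewer than $2T$ links, and $r-1$ further links join consecutive pairs. Lemma 1 gives
$$\mathrm{OPT}\le \sum_e M^2\cdot2T\cdot3M\,c(e)+(r+1)\cdot4Mnr\le 6U\operatorname{lay}(F)+TM.$$

**Lemma 3** *The instance built from $F$ satisfies $\mathrm{OPT}\le7U\operatorname{lay}(F)$.*

### 3.3 Separators from Tours

We use the theorem of Lipton and Tarjan [13]. In a planar graph with $\nu$ vertices and nonnegative vertex weights, one can find in polynomial time at most $\sqrt{8\nu}$ vertices whose removal leaves no component with more than $2/3$ of the total weight.

Suppose we are given a simple tour of length $L$ and a set $Z\subseteq V(F)$. For each $i\le T$, the subarcs from $a_i$ to $b_i$, over all pairs, are pairwise disjoint. Choose $i$ for which their total length is at most $L/T$, and keep only these $r$ arcs.

For $1/4<\rho<1/2$, surround every site by the axis-parallel square of half-side $\rho$. These squares are disjoint and contain the pads in their interiors. Let $\kappa(\rho)$ be the number of points in which the arcs meet their boundaries. The $L_\infty$ distance from a site is 1-Lipschitz, and the regions swept by the boundaries are disjoint. Hence
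$$\int_{1/4}^{1/2}\kappa(\rho)\,d\rho\le L/T.$$
The function $\kappa$ is piecewise constant with polynomially many rational breakpoints, so we can find a rational $\rho$ with $\kappa(\rho)\le4L/T$. Trim the arc of each pair $(a,b)$ to a subarc that joins the squares of $a$ and $b$ and meets these two squares only at its ends.

Next choose one site from each block, uniformly and independently. Keep the squares of the chosen sites. For each edge of $F$, keep the arc of the pair formed by its two chosen sites.

Consider an interior point of the arc of $(a,b)$ that lies on the boundary of the square of a site $s$. By the trimming, $s\ne a,b$. If $s$ is in the block of $a$ or $b$, the arc and the square are never both kept. Otherwise both are kept with probability $M^{-3}$. Thus some choice keeps at most $4L/U$ such points. The method of conditional expectations finds one in polynomial time.

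The kept arcs and boundaries form a plane graph. As its vertices take the interior intersection points, the ends of the arcs, and one additional marker on each boundary. It has
$$\nu\le4L/U+2|E(F)|+n$$
vertices. Give weight 1 to the markers of the vertices in $Z$, and weight 0 to everything else. Let $S$ be the Lipton–Tarjan separator.

Define $Y\subseteq V(F)$ as follows. If the boundary of the square of $v$ meets $S$, put $v$ in $Y$. If the arc of an edge meets $S$, put one end of that edge in $Y$. A point lies on at most one boundary and at most one arc, so $|Y|\le2|S|$ and $|Y|^2\le32\nu$.

For any component of $F-Y$, the boundaries of its vertices and the arcs of its edges form a connected set that avoids $S$. This proves:

**Lemma 4** *From a simple tour of length $L$ and a set $Z\subseteq V(F)$, one can compute in polynomial time a set $Y\subseteq V(F)$ with*
$$|Y|^2\le128\big(L/U+|V(F)|+|E(F)|\big)$$
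*such that every component of $F-Y$ contains at most $\frac23|Z|$ vertices of $Z$.*

## 4 Meshes of Graphs

A graph with a small separator need not have a cheap layout, because the two sides may be complicated. We remove this difficulty with a construction modeled on the mesh of trees [11]. The analysis in Section 4.2 is the usual coordinate-by-coordinate argument for product graphs; compare [4].

Let $G$ be a simple graph with $N$ vertices, and let $W$ be a set of $w$ of its vertices, called *terminals*. Assume that $w\ge4$ and $N\le w^2$. For $X\subseteq V(G)$, let
$$d(X)=w-\big(\text{the largest number of terminals in one component of }G-X\big).$$
We say that $X$ *halves* $W$ if $d(X)\ge w/2$.

Given $\alpha\ge2$, let $t$ be the least positive integer with
$$2^t\ge2^{20}\alpha t^4. \tag{1}$$
Then $t\ge20$ and $2^t=O(\alpha\log^4\alpha)$.

The graph $F$ has one *center* vertex for every $z\in W^t$. A *line* in direction $i$ is a set of $w$ centers obtained by fixing all coordinates except the $i$-th. For each of the $tw^{t-1}$ lines $\ell$, add a separate copy $G_\ell$ of $G$. If $\ell$ has direction $i$, join each $z\in\ell$ to the copy of $z_i$ in $G_\ell$. We call these $tw^t$ edges *spokes*. Put
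$$B=4t^2\,2^{-t}w^{2t}.$$
Since $w^{t-5}\ge4^{t-5}\ge2^t$, we have
$$tw^{t-1}N^3\le tw^{t+5}\le B/4. \tag{2}$$
Also $(t+1)w^t\le B/2$, so
$$|V(F)|+|E(F)|\le(t+1)w^t+tw^{t-1}N^2\le B. \tag{3}$$

### 4.1 Layouts from Halving Sets

Suppose that $X$ halves $W$ and $|X|\le2^{-t}w$. Partition $V(G)$ into *classes*: the components of $G-X$ and the single vertices of $X$. Each class has at most $w/2$ terminals.

Every vertex of $F$ determines a tuple in $V(G)^t$. For a center this is the center itself. For the copy of $x$ in $G_\ell$, insert $x$ into the free coordinate of $\ell$. The *type* of a vertex is the corresponding tuple of classes. There are at most $2^{-t}w^t$ centers of each type.

Call the copies of vertices of $X$ *special*; centers are not special. There are at most $t2^{-t}w^t$ special vertices. Adjacent non-special vertices have the same type. Give each edge the type of a non-special end, or an arbitrary type if it has no such end.

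Order the vertices so that each copy $G_\ell$ is consecutive. Order the edges by type, placing the spokes last within each type. Every edge inside a copy has $c(e)\le N$. By (2), these edges contribute at most $B/4$ in total.

Now let $e$ be a spoke of type $\tau$, and let $v$ be a non-special vertex alive at $e$. All edges at $v$ have the type of $v$, so this type is $\tau$. Some edge at $v$ equals $e$ or follows it, and that edge must be a spoke. Thus $v$ is a center of type $\tau$ or a neighbor of such a center. Counting the special vertices as well,
$$c(e)\le(t+1)2^{-t}w^t+t2^{-t}w^t\le3t\,2^{-t}w^t.$$
The spokes contribute at most $3B/4$. Hence
$$\operatorname{lay}(F)\le B. \tag{4}$$

### 4.2 Separators of the Mesh

Suppose that $Y\subseteq V(F)$ satisfies $t|Y|\le w^t/12$, and that no component of $F-Y$ contains more than $2/3$ of the centers. For a line $\ell$, let $X_\ell\subseteq V(G)$ consist of the vertices whose copy in $G_\ell$ is in $Y$, together with the terminals whose center on $\ell$ is in $Y$. Then $\sum_\ell|X_\ell|\le t|Y|$.

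Color the centers by their components in $F-Y$, giving each center in $Y$ its own color. Two independent uniform centers have different colors with probability at least $1/3$.

Pass from the first center to the second by replacing one coordinate at a time. The two centers in step $i$ are independent uniform points of a uniformly random line of direction $i$. At least $w-d(X_\ell)$ centers on a line $\ell$ share a color, so a step on $\ell$ changes the color with probability at most $2d(X_\ell)/w$. Therefore
$$\frac13\le\frac{2}{w^t}\sum_\ell d(X_\ell).$$
It follows that $\sum_\ell\big(d(X_\ell)-|X_\ell|\big)\ge w^t/6-w^t/12=w^t/12$. For at least one line, the set $X=X_\ell$ satisfies
$$d(X)\ge|X|+\frac{w}{12t}. \tag{5}$$

### 4.3 The Gap

Apply Section 3 to $F$, and set $\Lambda=7UB$. If a set of size at most $2^{-t}w$ halves $W$, then (4) and Lemma 3 give $\mathrm{OPT}\le\Lambda$.

Conversely, take a tour of length at most $\alpha\Lambda$ and apply Lemma 4 with $Z$ the set of centers. By (3) and (1),
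$$|Y|^2\le128(7\alpha+1)B\le2^{12}\alpha t^2\,2^{-t}w^{2t}\le\Big(\frac{w^t}{16t}\Big)^2.$$
Thus Section 4.2 applies.

**Lemma 5** *Let $\alpha\ge2$, and define $t$ by (1). Given $G$ and $W$ with $w\ge4$ and $N\le w^2$, one can construct in time $N^{O(t)}$ a sequence of points and a number $\Lambda$ with the following properties.*

*(a) If some set of at most $2^{-t}w$ vertices halves $W$, then $\mathrm{OPT}\le\Lambda$.*

*(b) From any simple tour of length at most $\alpha\Lambda$ one can compute, in time polynomial in the sizes of the instance and the tour, a set $X\subseteq V(G)$ satisfying (5).*

## 5 Hardness Results

### 5.1 Exact Solution

We reduce from OPTIMAL LINEAR ARRANGEMENT, which is NP-hard [10]: given a graph with $n\ge2$ vertices and edges $e_1,\dots,e_m$, where $m\ge1$, minimize $A(\pi)=\sum_{uv\in E}|\pi(u)-\pi(v)|$ over the bijections $\pi:V\to\{1,\dots,n\}$.

Let $\eta=1/(16mn)$ and $\delta=2\|(1,\eta)\|-2$. In both norms, $\eta^2/2\le\delta\le2\eta$. For a sufficiently small absolute rational constant $c_0>0$, put $\xi=c_0\eta^2/(mn)$ and $R=\lceil mn^2/(c_0\eta^2)\rceil$.

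For $x=0,\dots,4m$, place a horizontal pad over $[x,x+\xi]$. For even $x$ it is a *gate*, at height 0. The pads at $x=4i-3$ and $x=4i-1$ have heights $\eta$ and $-\eta$; they are the *upper* and *lower teeth* of $e_i$.

A *round* of a vertex $v$ visits, in horizontal order, one point on every gate and one on every tooth of an edge incident to $v$. For each vertex in turn, the input lists $R$ rounds, alternately from left to right and from right to left. All points are distinct, with abscissae $x+j\xi/(nR)$ for integers $0\le j<nR$. Define
$$V(\pi)=4mn+\delta\big(m(n+1)+A(\pi)\big)\le4mn+\tfrac14,\qquad V^*=\min_\pi V(\pi).$$
We show that $|\mathrm{OPT}/R-V^*|\le\delta/4$.

*Upper bound.* Fix $\pi$. Define a function $f_v$ that is constant over each pad, linear in between, and zero at the gates. At the upper tooth of $uu'$ it equals $\eta$ if $\pi(v)\ge\min(\pi(u),\pi(u'))$, and 0 otherwise. At the lower tooth it equals $-\eta$ if $\pi(v)\le\max(\pi(u),\pi(u'))$, and 0 otherwise.

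These functions are ordered according to $\pi$, and the graph of $f_v$ contains all points of $v$. The two teeth of $uu'$ cause $n+1+|\pi(u)-\pi(u')|$ detours. Hence the graphs have total length $V(\pi)+O(mn\xi)$. Lemmas 2 and 1 give
$$\mathrm{OPT}\le R\big(V(\pi)+O(mn\xi)\big)+O(mn^2)\le R\big(V(\pi)+\delta/4\big).$$

*Lower bound.* Consider a tour of length $L\le R(V^*+\delta/4)$. For some $j$, the $j$-th rounds of the $n$ vertices give disjoint arcs $\beta_v$ of total length at most $L/R$. Orient them from left to right. Each has length at least $4m-\xi$, so each has length less than $4m+\frac12-\xi$. Consequently the abscissa never drops by $1/4$ or more along any of them.

Take the part of $\beta_v$ from its last visit to the line $x=\xi$ until its next visit to $x=4m$. This part crosses the strip between the two lines, and it contains every point of $\beta_v$ whose abscissa is that of a point on a tooth. Disjoint arcs crossing a strip are ordered from bottom to top; let $\pi$ be this order.

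Suppose that $\beta_u$ visits an upper tooth at $p$, and that $\pi(v)\ge\pi(u)$. The upward vertical ray from $p$ meets $\beta_v$. The meeting occurs between the visits of $\beta_v$ to the two neighboring gates, since otherwise the abscissa would drop by at least $1-\xi$. Thus $\beta_v$ has length at least $2+\delta-O(\xi)$ between these gates. Lower teeth are symmetric, and every other portion between consecutive gates has length at least $2-\xi$. Summing gives
$$L/R\ge V(\pi)-O(mn\xi)\ge V^*-\delta/4.$$

Consecutive values of $A(\pi)$ change $V(\pi)$ by $\delta$, so a rational length threshold decides the arrangement problem. After scaling, all coordinates and the threshold are polynomially bounded integers.

**Theorem 6** *The shortest simple tour and shortest simple cycle problems for a sequence of distinct points in the plane are strongly NP-hard, in both the Euclidean and $L_1$ metrics.*

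### 5.2 Treewidth

Suppose we have an $\alpha$-approximation algorithm for simple tours. We combine Lemma 5 with the recursive method of Robertson and Seymour [19].

Let $G_0$ have $h$ vertices and treewidth $\mathrm{tw}(G_0)$. Form $G$ by replacing every vertex with a clique of size $h$, and joining the cliques of adjacent vertices completely. Then $N=h^2$ and $\mathrm{tw}(G)+1\le h(\mathrm{tw}(G_0)+1)$.

A tree decomposition of $G$ with bags of size at most $b$ gives one of $G_0$ with bags of size at most $b/h$: put $v$ in a bag if its whole clique is there. This is valid because intersections of subtrees are subtrees, and every clique of $G$ lies in some bag.

For $q=1,2,\dots$, set $w=2^tqh$, so that $w\ge4$ and $N\le w^2$, and try the following procedure. Its input is a connected set $C\subseteq V(G)$ whose set $\partial C$ of outside neighbors has fewer than $w$ elements. Its output is a tree decomposition of $G[C\cup\partial C]$ with $\partial C$ in the root bag. We start it on each component of $G$.

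1. If $|C\cup\partial C|\le w$, return a single bag.
2. Otherwise extend $\partial C$, using vertices of $C$, to a set $W$ of size $w$.
3. Run the approximation algorithm on the instance of Lemma 5 for $(G,W)$, and apply the computation in part (b). If it produces no set $X$ satisfying (5), abandon this value of $q$.
4. Use $W\cup(X\cap C)$ as the root bag, and recurse on the components $C'$ of $G[C\setminus(W\cup X)]$.

By (5), $|X|<d(X)\le w$, so the root bag has fewer than $2w$ vertices. It contains $\partial C'$ for every $C'$. Each vertex of $\partial C'$ is either in $X$, or a terminal in the component of $G-X$ that contains $C'$. Therefore
$$|\partial C'|\le|X|+w-d(X)<w,$$
as the recursion requires. Step 2 uses at least one new vertex of $C$, so step 3 is executed at most $N$ times.

It is standard that every vertex set of $G$ can be halved by at most $\mathrm{tw}(G)+1$ vertices, namely by a suitable bag of an optimal decomposition. If $q\ge\mathrm{tw}(G_0)+1$, this number is at most $2^{-t}w$. Lemma 5 then guarantees that step 3 always succeeds. The first successful value of $q$ therefore gives a decomposition of $G_0$ with bags of size at most $2^{t+1}(\mathrm{tw}(G_0)+1)$. The running time is $h^{O(t)}$.

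**Theorem 7** *Let $\alpha\ge2$ be a constant. If the shortest simple tour (or cycle) problem for points in the plane has a polynomial-time $\alpha$-approximation algorithm, in either metric, then treewidth has a polynomial-time $O(\alpha\log^4\alpha)$-approximation algorithm.*

The proof also applies to growing ratios. Suppose that tours of $K$ points can be approximated in polynomial time within $O(\log^\gamma K)$, for a fixed $0<\gamma<1/2$. Take $\alpha=(\log h)^\gamma\log\log h$. Then $t=O(\log\log h)$ and $K=h^{O(t)}$, so the assumed ratio is at most $\alpha$ for large $h$. We obtain a $(\log h)^{\gamma+o(1)}$-approximation for treewidth in time $h^{O(\log\log h)}$. This would beat, in quasi-polynomial time, the worst-case ratio $O(\sqrt{\log h})$ of [9].

### 5.3 Estimating the Length

Theorem 7 uses the tour returned by the algorithm. We now give a gap reduction, which also covers algorithms that only estimate OPT or describe a tour implicitly.

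Regard a weighted graph $H$ as a symmetric probability distribution $\omega$ on ordered pairs of vertices. Write $\mu(S)=\omega(S\times V(H))$ and $\operatorname{cut}(S)=\omega(S\times(V(H)\setminus S))$. The Small-Set Expansion Hypothesis [17] says that for each $\zeta>0$ there is an $s>0$ for which the following two cases are NP-hard to distinguish: some set of measure $s$ has cut at most $\zeta s$, or every such set has cut at least $(1-\zeta)s$.

We use [18, Theorem 3.5], with two parts and with its additive error set to $\epsilon$. Under the hypothesis, for every sufficiently small $\epsilon>0$ it is NP-hard to distinguish these cases:

- **Yes:** some $S$ has $\mu(S)=1/2$ and $\operatorname{cut}(S)\le\epsilon$.
- **No:** every $S$ has $\operatorname{cut}(S)\ge\mu(S)-\Psi(\mu(S))-\epsilon$.

Here $\Psi(x)=\Pr[g\ge a,\ g'\ge a]$, where $g,g'$ are standard Gaussians with correlation $1-\epsilon/2$ and $\Pr[g\ge a]=x$. The derivative $\Psi'(x)=2\Pr[g'\ge a\mid g=a]$ increases with $x$, so $\Psi$ is convex. Also $\Psi(0)=0$ and $2\Psi(1/2)=1-\arccos(1-\epsilon/2)/\pi\le1-\sqrt\epsilon/\pi$. The No case therefore implies
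$$\operatorname{cut}(S)\ge\frac{\sqrt\epsilon}{\pi}\,\mu(S)-\epsilon\qquad\text{whenever }\mu(S)\le1/2. \tag{6}$$

Fix $\alpha$, and hence $t$. Let $\epsilon$ be the square of a rational number, small enough in terms of $t$. Let $h=|V(H)|$, $\beta=\sqrt\epsilon/13$ and $D=\lceil1000h^2/\epsilon\rceil$, so that $h^2\le\epsilon D$.

For each unordered pair of distinct vertices $u,v$, create $\lfloor D\omega(u,v)\rfloor$ *edge vertices* with label $\{u,v\}$. For each $v$, create $\lfloor\beta D\mu(v)\rfloor$ terminals with label $\{v\}$. Form $G$ by joining two vertices when their labels intersect. Then
$$\beta D/2\le\beta D-h\le w\le\beta D,\qquad N\le D\le w^2,$$
so Lemma 5 applies.

*Yes case.* Delete the edge vertices across the cut. Each side has at most $\beta D/2\le(w+h)/2$ terminals. Deleting at most $h$ terminals on each side therefore completes a halving set. Its size is at most
$$\epsilon D+2h\le3\epsilon D\le78\sqrt\epsilon\,w\le2^{-t}w.$$
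Hence $\mathrm{OPT}\le\Lambda$.

*No case.* Take any $X\subseteq V(G)$. Join $u,v\in V(H)$ if some edge vertex labeled $\{u,v\}$ is outside $X$, and call the resulting components *clusters*. Let $1-\theta$ be the largest measure of a cluster.

There is a union $S$ of clusters with $\theta/4\le\mu(S)\le1/2$. If $\theta\le1/2$, take the complement of the largest cluster. Otherwise take one cluster of measure at least $1/4$ if there is one; if not, add clusters until the measure first reaches $1/4$.

All edge vertices across the cut defined by $S$ belong to $X$. By (6), their number is at least
$$D\operatorname{cut}(S)-h^2\ge\beta D\theta-2\epsilon D.$$
The terminals of the largest cluster that are outside $X$ lie in one component of $G-X$. The other clusters have at most $\beta D\theta$ terminals in total. Thus
$$d(X)\le\beta D\theta+|X\cap W|\le|X|+2\epsilon D\le|X|+52\sqrt\epsilon\,w<|X|+\frac{w}{12t}.$$
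No set satisfies (5), so no tour has length at most $\alpha\Lambda$.

**Theorem 8** *Assume the Small-Set Expansion Hypothesis. For every constant $\alpha\ge2$, given a sequence of distinct points in the plane and a number $\Lambda>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\Lambda$ from $\mathrm{OPT}\ge\alpha\Lambda$. This holds for simple tours and simple cycles, in both metrics.*

### 5.4 Noncrossing Paths and Forests

In the noncrossing paths problem, given pairs of points must be joined by pairwise disjoint polygonal arcs of minimum total length. Use the construction of Section 3.1 with $T=1$ and $U=M^3$, and ask only that $a_1$ be joined to $b_1$ for each pair.

The disjoint curves in Section 3.2 give a solution of length at most $3U\operatorname{lay}(F)$. Section 3.3 uses only the disjoint arcs of the pairs. Thus Lemmas 3, 4 and 5 hold for this problem too. It is the special case of colored noncrossing Steiner forest in which each color has two points.

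**Corollary 9** *Theorem 7 and, under the Small-Set Expansion Hypothesis, Theorem 8 also hold for noncrossing paths and for colored noncrossing Steiner forests in the plane, with the number of pairs or colors part of the input.*

## 6 Discussion and Open Problems

The contrast with the conic program of [16] has a simple explanation. Without the simplicity requirement, a link interacts only with its two neighbors. With it, links that run close together must be put in some order, and a link caught between two others must follow their detours. Choosing these orders is a graph layout problem. The effect is specific to the plane, since in three or more dimensions a tour of distinct points can be made simple at arbitrarily small cost.

Assuming only P ≠ NP, we have proved exact hardness. Our exclusion of constant ratios needs either the Small-Set Expansion Hypothesis or the corresponding hardness of treewidth. Can the gap in Theorem 8 be shown NP-hard with no hypothesis? By Lemma 5, it would suffice to prove, for every fixed $t$, that it is NP-hard to tell instances as in part (a) from instances in which no set satisfies (5).

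On the algorithmic side, do shortest simple tours admit a polylogarithmic approximation? The remark after Theorem 7 shows that an exponent below $1/2$ would have new consequences for treewidth.

## References

[1] O. Bastert and S. P. Fekete. Geometric wire routing. Technical report, Universität zu Köln, 1998.

[2] S. Bereg, K. Fleszar, P. Kindermann, S. Pupyrev, J. Spoerhase, and A. Wolff. Colored non-crossing Euclidean Steiner forest. arXiv:1509.05681, 2015.

[3] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[4] P. Bonsma. Sparsest cuts and concurrent flows in product graphs. *Discrete Appl. Math.*, 136:173–182, 2004.

[5] T. M. Chan, H.-F. Hoffmann, S. Kiazyk, and A. Lubiw. Minimum length embedding of planar graphs at fixed vertex locations. In *Proc. Graph Drawing*, 2013.

[6] M. Dror, A. Efrat, A. Lubiw, and J. S. B. Mitchell. Touring a sequence of polygons. In *Proc. STOC*, pages 473–482, 2003.

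[7] F. Dross, K. Fleszar, K. Węgrzycki, and A. Zych-Pawlewicz. Gap-ETH-tight approximation schemes for red-green-blue separation and bicolored noncrossing Euclidean travelling salesman tours. arXiv:2209.08904, 2022.

[8] J. Erickson and A. Nayyeri. Shortest non-crossing walks in the plane. In *Proc. SODA*, 2011.

[9] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 38:629–657, 2008.

[10] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1:237–267, 1976.

[11] F. T. Leighton. New lower bound techniques for VLSI. *Math. Systems Theory*, 17:47–70, 1984.

[12] T. M. Liebling, F. Margot, D. Müller, A. Prodon, and L. Stauffer. Disjoint paths in the plane. *ORSA J. Comput.*, 7:84–88, 1995.

[13] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36:177–189, 1979.

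[14] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[15] J. Pach and R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs Combin.*, 17:717–728, 2001.

[16] V. Polishchuk and J. S. B. Mitchell. Touring convex bodies – a conic programming solution. In *Proc. CCCG*, 2005.

[17] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In *Proc. STOC*, 2010.

[18] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proc. CCC*, 2012. Theorem numbering follows arXiv:1011.2586.

[19] N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B*, 63:65–110, 1995.

[20] Y. Wu, P. Austrin, T. Pitassi, and D. Liu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. *J. Artif. Intell. Res.*, 49:569–600, 2014.
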